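\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Q}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Repeated Results are (Almost) Free:\\ Continuous Monitoring with Unknown Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Continuous monitoring of an AB test produces a sequence of correlated $Z$ scores. Methods that know the correlation can use it to loosen the requirement for significance. Methods that do not know it divide their error budget over the decision points in advance. This paper shows that one observed sequence of $Z$ scores can certify its own correlation. Split the sequence into runs of nearly equal scores. If the scores are jointly normal, with any covariance at all, then it suffices to spend $\alpha$ once per observed run, at the cost of an absolute constant factor and a margin comparable to the width of a run. The same inequality gives a confidence band for an arbitrary sequence of means. For a broad class of correlations, one fixed plan comes within $O((\ln c)/c)$ of the threshold $c$ of an oracle that knows both the correlation and the length of the test. We also show that Davies' plug-in approximation is a valid $p$-value up to an absolute constant, and that joint normality cannot be weakened to normality of each score.
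\end{abstract}

\section{Introduction}

An analyst who checks an AB test every minute mostly sees the previous result again. Such checks add little risk of a false positive, and a good test plan should charge little for them. Group sequential boundaries \cite{pocock77,lan83} and always-valid bounds \cite{robbins70,howard21,waudbysmith24} achieve this through a model of the dependence among the results, usually a martingale. Returning users, delayed outcomes, moving windows, and refitted adjustments can all break that model. One response is to estimate the covariance from the underlying observations \cite{slud82}. Another is to widen the model, as in recent work on time series \cite{kutta26,ge26} and clustered outcomes \cite{lindon26}.

A second group of methods needs no model of the dependence. It includes Boole's inequality, averaging of $p$-values \cite{vovk20}, and the requirement of repeated significance of Bax, Sarkar, and Shtoff \cite{bss24}. These methods weight the decision points in advance. So do \v{S}id\'ak's bound \cite{sidak67} and related tests \cite{jin26}, which assume joint normality and allow any correlation matrix. Bax and Shtoff \cite{bs24} extend repeated significance to tests of unbounded length. They find that when a fixed fraction of the results must be significant, their error bound cannot keep the significance requirement constant. They close by asking whether the two groups of methods can be combined, so that the data establish the side conditions that always-valid bounds assume.

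We show that this is possible for jointly normal scores. Fix a tolerance $\eps$, and let $N_t$ be the number of stretches of range at most $\eps$ needed to cover the scores $Z_1,\ldots,Z_t$. Take any nonincreasing $p$-value requirements $\delta_1,\delta_2,\ldots$, and reject the null hypothesis as soon as
\begin{equation}\label{eq:rule}
|Z_t|\ \ge\ z(\delta_{N_t})+1.23\,\eps .
\end{equation}
Here $z(\delta)$ is the usual two-sided critical value plus a correction that is below $0.01$ for $\delta\le0.05$. We prove that the Type I error probability is at most $11\sum_n\delta_n$, for every covariance. The requirement tightens only when the score moves. The test uses no replicates, no covariance estimate, and no assumption of stationarity or mixing.

The closest precedent is due to Davies \cite{davies87}. He bounds the tail of the maximum of a smooth Gaussian process by way of its expected total variation, and proposes substituting the observed total variation as an approximation. Related methods compute the expected variation or number of upcrossings from a known correlation \cite{efron97}, or simulate it under the null model \cite{gross10,algeri21}. The difficulty with using the observed value is that it depends on the maximum and need not be near its expectation. We are not aware of an earlier guarantee for such a substitution that holds uniformly over covariances. Counting runs also covers rough processes and unbounded tests.

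Section \ref{sec:prelim} defines runs and collects three known inequalities. Section \ref{sec:main} proves the main inequality, and Section \ref{sec:spend} derives tests and confidence bands from it. Section \ref{sec:oracle} compares one fixed plan to an oracle. Section \ref{sec:davies} treats Davies' approximation. Section \ref{sec:imp} shows that steady monitoring is impossible for every test if only the marginal distributions are known. Section \ref{sec:disc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

At each decision point $t=1,2,\ldots$ we observe a score
\[
Z_t=\mu_t+\xi_t .
\]
The means $\mu_t$ are deterministic. The errors $\xi_t$ are jointly normal, with mean zero and variance at most one. Except in Section \ref{sec:imp}, this is our standing assumption. The null hypothesis is $\mu=0$.

For an interval $I$ of decision points and a sequence $y$, let
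\[
R_I(y)=\max_{t\in I}y_t-\min_{t\in I}y_t .
\]
This is a seminorm in $y$. For $\eps>0$, call $I$ an \textit{$\eps$-run} if $R_I(Z)\le\eps$. Let $N_{s,t}(\eps)$ be the least number of $\eps$-runs that partition $\{s,\ldots,t\}$, and let $N_t(\eps)=N_{1,t}(\eps)$. We omit $\eps$ when it is fixed. The count can be kept online: extend the current run until its range would exceed $\eps$, then start another.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Q=1-\Phi$. Define
\[
\psi(y)=\int_{-\infty}^y\Phi(x)\,dx=y+\phi(y)-y\Q(y),
\qquad
z(\delta)=\psi\big(\Q^{-1}(\delta/2)\big).
\]
The function $\psi$ is positive and increasing. For example, $z(0.05)\approx1.97$. For $0<x\le y$, the standard tail estimates give
\begin{equation}\label{eq:mills}
\frac{y\,\phi(y)}{1+y^2}\le\Q(y)\le\frac{\phi(y)}{y},
\qquad
\Q(y)\le\Q(x)e^{-(y^2-x^2)/2},
\qquad
0\le\psi(y)-y\le\frac{\phi(y)}{1+y^2}.
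\end{equation}

Our proofs repeatedly condition a normal vector on a convex set. The following known inequalities survive that operation.

\begin{lem}\label{lem:known}
Let $\nu$ be the standard normal distribution on $\R^d$, conditioned on a closed convex set with nonempty interior.
\begin{enumerate}
\item[(i)] For any seminorm $R$, $\eps>0$, and $r\ge1$: $\ \nu(R>r\eps)\le\nu(R>\eps)^{(r+1)/2}$.
\item[(ii)] If $S$ is closed and $\nu(S)=\Q(\beta)$, then $\nu\{x:\mathrm{dist}(x,S)>r\}\le\Phi(\beta-r)$ for all $r>0$.
\item[(iii)] For finitely many vectors $u_t$ and $Y\sim\nu$,
\[
\E\exp\Big(\max_t\big[\ip{u_t}{Y}-|u_t|^2/2\big]\Big)\le\exp\Big(\E\max_t\ip{u_t}{Y}\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds for every log-concave distribution \cite{ls93,guedon99}; see inequality (2) of \cite{fradelizi09}. Part (ii) is the isoperimetric inequality of Bakry and Ledoux \cite{bakry96}. It also follows from the Gaussian case and Caffarelli's contraction theorem \cite{caffarelli00}.

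Without conditioning, part (iii) is due to Tsirelson and Vitale (see \cite{vitale96}). The argument of Maurey, as used by Bobkov and Ledoux \cite{bobkov00}, gives the version above, and we recall it. Let $F(x)=\max_t\ip{u_t}{x}$ and $G(y)=\max_t[\ip{u_t}{y}-|u_t|^2/2]$. Then $G(y)-F(x)\le|x-y|^2/2$. So for $0<s<1$ the density $p$ of $\nu$ satisfies
\[
\big(e^{-sF(x)}p(x)\big)^{1-s}\big(e^{(1-s)G(y)}p(y)\big)^{s}
\le e^{s(1-s)|x-y|^2/2}p(x)^{1-s}p(y)^s\le p\big((1-s)x+sy\big).
\]
By the Pr\'ekopa--Leindler inequality, $(\E e^{-sF})^{1-s}(\E e^{(1-s)G})^s\le1$. Jensen's inequality then gives $\E e^{(1-s)G}\le e^{(1-s)\E F}$. Let $s\to0$.
\end{proof}

\section{From Blocks to Unbounded Tests}\label{sec:main}

Begin with a test that has $d$ decision points. Write $\xi_t=\ip{a_t}{X}$, with $X$ standard normal in $\R^d$ and $|a_t|\le1$. For the next two lemmas, assume that
\begin{equation}\label{eq:shift}
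\mu_t=\ip{a_t}{h}\quad\text{for some $h\in\R^d$ and all $t\le d$.}
\end{equation}
This holds if $\mu=0$ or if the covariance is nonsingular. Let $\mathcal K$ be the family of closed convex sets $K\subseteq\R^d$ that satisfy $K=-K$ and contain a neighborhood of the origin. It is closed under finite intersections, and $\prob{\xi\in K}>0$ for all $K\in\mathcal K$.

The first step is that a block of decision points with small conditional range costs about as much as a single decision point. Note that in part (a), the left side constrains the scores while the right side constrains the errors.

\begin{lem}\label{lem:block}
Let $K\in\mathcal K$, and let $I$ be an interval with $\E[R_I(\xi)\mid\xi\in K]\le2\eta$. Then for all real $\lambda$ and $y$:
\begin{enumerate}
\item[(a)] $\displaystyle\E\Big[\ind{Z\in K}\max_{t\in I}e^{\lambda\xi_t-\lambda^2/2}\Big]\le e^{|\lambda|\eta}\,\prob{\xi\in K}$.
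\item[(b)] $\displaystyle\prob{\xi\in K,\ \max_{t\in I}|\xi_t|\ge\psi(y)+\eta}\le2\Q(y)\,\prob{\xi\in K}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D=\{x:(\ip{a_t}{x})_{t\le d}\in K\}$. Let $\gamma$ be the standard normal distribution and $\nu$ be $\gamma$ conditioned on $D$. Since $\nu$ is symmetric, $F(x)=\max_{t\in I}\ip{a_t}{x}$ satisfies
\[
\E_\nu F=\tfrac12\E[R_I(\xi)\mid\xi\in K]\le\eta .
\]

(a) The event $Z\in K$ is the event $X+h\in D$. Substituting $x=X+h$, the left side of (a) is
\[
\int_D\max_{t\in I}\exp\Big(\lambda\ip{a_t}{x-h}-\frac{\lambda^2}{2}+\ip{h}{x}-\frac{|h|^2}{2}\Big)\,\gamma(dx).
\]
Put $u_t=h+\lambda a_t$. Since $|a_t|\le1$, the exponent is at most $\ip{u_t}{x}-|u_t|^2/2$. By Lemma \ref{lem:known}(iii), the integral is at most $\gamma(D)\exp(\E_\nu\max_{t\in I}\ip{u_t}{x})$. By symmetry, $\E_\nu\ip{h}{x}=0$, and the last expectation equals $|\lambda|\E_\nu F\le|\lambda|\eta$.

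(b) Let $b=\psi(y)+\eta$. Since $\E_\nu F<b$, we have $\nu(F\ge b)<1$. If this probability is positive, write it as $\Q(\beta)$. The function $F$ is 1-Lipschitz, so Lemma \ref{lem:known}(ii) gives $\nu(F<b-r)\le\Phi(\beta-r)$. Therefore
\[
\psi(y)\le b-\E_\nu F\le\E_\nu(b-F)_+\le\int_0^\infty\Phi(\beta-r)\,dr=\psi(\beta).
\]
So $\beta\ge y$, and $\nu(F\ge b)\le\Q(y)$. The lower tail has the same bound by symmetry.
\end{proof}

We cannot simply condition on having few runs, because that event is not convex. Instead, we give the $n$th run a weight that decreases geometrically in $n$. Then the penalty for ending a run is an average of two convex constraints: no constraint at all, and the constraint that the scores did not move. This makes an induction possible.

Fix $\eps>0$, $0<q<1$, and $0<w\le1$, with the convention $0^0=1$. Call an interval $I$ \textit{quiet given $K$} if
\[
\prob{R_I(\xi)>\eps\mid\xi\in K}\le q .
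\]
Quiet intervals depend on the unknown covariance. They appear only in the analysis.

\begin{lem}\label{lem:induct}
Let $f\ge0$ be measurable and $p\ge0$. Suppose that
\begin{equation}\label{eq:hyp}
\E\Big[\ind{Z\in K}\max_{t\in I}f(\xi_t)\Big]\le p\,\prob{\xi\in K}
\end{equation}
whenever $K\in\mathcal K$ and $I$ is quiet given $K$. Then
\[
\E\max_{t\le d}\,(1-w)^{N_t-1}f(\xi_t)\le\frac{p}{qw}.
\]
\end{lem}

\begin{proof}
Let $B=p/(qw)$ and $W_s=\max_{s\le t\le d}(1-w)^{N_{s,t}-1}f(\xi_t)$. We show by backward induction on $s$ that
\begin{equation}\label{eq:claim}
\E\big[\ind{Z\in K}W_s\big]\le B\,\prob{\xi\in K}\quad\text{for all }K\in\mathcal K .
\end{equation}
The lemma is the case $s=1$, $K=\R^d$.

Fix $s$ and $K$. A single decision point is quiet, so there is a largest $j\le d$ such that $I=\{s,\ldots,j\}$ is quiet given $K$. If $j=d$, then \eqref{eq:claim} follows from \eqref{eq:hyp}, because $p\le B$. This includes the base case $s=d$.

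Otherwise, let $L=\{y:R_{\{s,\ldots,j+1\}}(y)\le\eps\}$, which is in $\mathcal K$. By the choice of $j$,
\begin{equation}\label{eq:shrink}
\prob{\xi\in K\cap L}\le(1-q)\prob{\xi\in K}.
\end{equation}
For $t>j$, restrict an optimal partition of $\{s,\ldots,t\}$ to $\{j+1,\ldots,t\}$. If $Z\notin L$, then the first run ends before $j+1$, so the restriction removes it. Hence
\[
N_{s,t}\ge N_{j+1,t}+\ind{Z\notin L}.
\]
Since $(1-w)^{\ind{Z\notin L}}=(1-w)+w\ind{Z\in L}$, it follows that
\[
W_s\le\max_{t\in I}f(\xi_t)+(1-w)W_{j+1}+w\ind{Z\in L}W_{j+1}.
\]
Multiply by $\ind{Z\in K}$ and take expectations. Apply \eqref{eq:hyp} to the first term. Apply the induction hypothesis with $K$ to the second term, and with $K\cap L$ to the third. By \eqref{eq:shrink},
\[
\frac{\E[\ind{Z\in K}W_s]}{\prob{\xi\in K}}\le p+(1-w)B+w(1-q)B=p+B-qwB=B.\qedhere
\]
\end{proof}

The bound does not involve $d$, so it extends to unbounded tests. This is our main result.

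\begin{thm}\label{thm:main}
Let $\xi_1,\xi_2,\ldots$ be jointly normal with mean zero, variance at most one, and any covariance. Let $\mu$ be any sequence, and let $N_t$ count the $\eps$-runs of $Z=\mu+\xi$. For $0<q<1$ and $0<w\le1$, put
\[
\kappa=\frac12+\frac{q}{\ln(1/q)},\qquad x_n=w(1-w)^{n-1}.
\]
\begin{enumerate}
\item[(a)] For every real $\lambda$,
\[
\E\sup_{t\ge1}\ x_{N_t}\,e^{\lambda(Z_t-\mu_t)-\lambda^2/2}\ \le\ \frac{e^{\kappa|\lambda|\eps}}{q}.
\]
\item[(b)] If $\mu=0$, then for $0<\delta\le1$,
\[
\E\sup_{t\ge1}\ x_{N_t}\ind{|Z_t|\ge z(\delta)+\kappa\eps}\ \le\ \frac{\delta}{q}.
\]
\end{enumerate}
Both bounds also hold if $(x_n)$ is a mixture of these sequences over $w$.
\end{thm}

\begin{proof}
By monotone convergence, it suffices to consider $t\le d$. First assume \eqref{eq:shift}. If $I$ is quiet given $K$, then Lemma \ref{lem:known}(i) gives
\[
\E[R_I(\xi)\mid\xi\in K]\le\eps\Big(1+\int_1^\infty q^{(r+1)/2}\,dr\Big)=2\kappa\eps .
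\]
So Lemma \ref{lem:block} applies with $\eta=\kappa\eps$. Its part (a) gives \eqref{eq:hyp} for $f(x)=e^{\lambda x-\lambda^2/2}$ and $p=e^{\kappa|\lambda|\eps}$. If $\mu=0$, its part (b) gives \eqref{eq:hyp} for $f(x)=\ind{|x|\ge z(\delta)+\kappa\eps}$ and $p=\delta$. Lemma \ref{lem:induct} yields both bounds.

It remains to remove \eqref{eq:shift} from (a). Replace $\xi$ by $\sqrt{1-\sigma^2}\,\xi+\sigma\xi'$, with $\xi'$ an independent standard normal vector. The new covariance is nonsingular, and the variances are at most one. Fix $\eps'>\eps$. For each outcome and all small enough $\sigma$, every $\eps$-run of the original scores is an $\eps'$-run of the new ones. Apply (a) to the new scores with tolerance $\eps'$. Since $x_n$ is nonincreasing, Fatou's lemma as $\sigma\to0$ bounds the original expectation by $e^{\kappa|\lambda|\eps'}/q$. Let $\eps'\to\eps$.

Finally, the supremum of a mixture is at most the mixture of the suprema.
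\end{proof}

For $q=1/2$ we have $\kappa<1.23$. The mixtures include $x_n\propto(n+s)^{-v}$ for $s\ge0$ and $v>1$, since $\Gamma(v)(n+s)^{-v}=\int_0^\infty u^{v-1}e^{-(n+s)u}du$. So both the geometric and the $p$-series weights of \cite{bs24} may be indexed by runs instead of decision points.

\section{$\alpha$-Spending over Runs}\label{sec:spend}

Theorem \ref{thm:main} gives a Bonferroni correction in which runs take the place of decision points.

\begin{cor}\label{cor:bonf}
Let $n\ge1$ be an integer and $0<\delta\le1$. For every $\mu$,
\[
\prob{\exists t:\ N_t\le n\text{ and }|Z_t-\mu_t|\ge\sqrt{2\ln(2/\delta)}+\kappa\eps}\le\frac{e}{q}\,n\delta .
\]
If $\mu=0$, then the same holds with $z(\delta)$ in place of $\sqrt{2\ln(2/\delta)}$.
\end{cor}

\begin{proof}
Take $w=1/n$, so that $x_j\ge1/(en)$ for $j\le n$. Apply Markov's inequality to Theorem \ref{thm:main}(a) with $\lambda=\pm\sqrt{2\ln(2/\delta)}$, and to Theorem \ref{thm:main}(b).
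\end{proof}

Neither the factor $n$ nor the margin can be removed. Take $n$ consecutive blocks of $m$ scores each, $\sqrt{1-\sigma^2}\,G_i+\sigma G_{ij}$, built from independent standard normals, with $\sigma\sqrt{2\ln m}=a<\eps/2$. As $m\to\infty$, each block is an $\eps$-run with probability tending to one, and the largest absolute score tends in probability to $\max_i|G_i|+a$. This exceeds $\Q^{-1}(\delta/2)+a$ with probability $1-(1-\delta)^n$. Letting $\delta\to0$ shows that no bound of order $n\delta$ holds with $\kappa<1/2$. Corollary \ref{cor:bonf} gives one for every $\kappa>1/2$.

The number of runs need not be limited in advance.

\begin{cor}\label{cor:spend}
Fix $\eps>0$.
\begin{enumerate}
\item[(a)] If $1\ge\delta_1\ge\delta_2\ge\cdots>0$, then the test that rejects at the first $t$ satisfying \eqref{eq:rule} has Type I error probability at most $11\sum_n\delta_n$.
\item[(b)] For every $\mu$ and $0<\alpha<1$, with probability at least $1-\alpha$,
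\[
|Z_t-\mu_t|\le\sqrt{2\ln\frac{22\,N_t\,(3+\log_2N_t)^2}{\alpha}}+1.23\,\eps\qquad\text{for all }t .
\]
\end{enumerate}
\end{cor}

\begin{proof}
Take $q=1/2$. (a) Mixing over $w$ with density $n(1-w)^{n-1}$ gives the weights
\[
x^{(n)}_j=\frac{n}{(n+j-1)(n+j)} .
\]
Let $S=\sum_n\sup_t x^{(n)}_{N_t}\ind{|Z_t|\ge z(\delta_n)+1.23\eps}$. By Theorem \ref{thm:main}(b), $\E S\le2\sum_n\delta_n$. If the test rejects at $t$ with $N_t=m$, then the indicators for all $n\le m$ equal one at $t$. In that case
\[
S\ge\sum_{n=1}^m x^{(n)}_m=\sum_{i=m}^{2m-1}\frac1i-\frac12\ge\ln2-\frac12>\frac{2}{11}.
\]
Apply Markov's inequality.

(b) For each $k\ge0$, apply Corollary \ref{cor:bonf} with $n=2^k$ and $\delta=\alpha/[2e\,2^k(k+1)(k+2)]$. The error bounds sum to $\alpha$. At decision point $t$, use $k=\lceil\log_2N_t\rceil$, and note that $8e<22$.
\end{proof}

Part (b) allows the treatment effect to change arbitrarily over time. It can be used to test composite hypotheses, such as $\mu_t\le0$ for all $t$.

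These results tolerate approximate normality. Suppose that, outside an event of probability $\beta$, the reported scores are all within $\Delta$ of jointly normal ones. Then each reported $\eps$-run is an $(\eps+2\Delta)$-run of the normal scores. So Corollary \ref{cor:bonf} holds for the reported scores after adding $(1+2\kappa)\Delta$ to the threshold and $\beta$ to the error bound.

\section{Unknown is Nearly Known}\label{sec:oracle}

We now measure what it costs not to know the correlation. In this section $0<\alpha\le0.05$ and all variances are one. Define $c_t$ by
\[
\prob{\max_{s\le t}|\xi_s|>c_t}=\alpha .
\]
This is the flat boundary of an oracle that knows the correlation and knows that the test will end at $t$. Every fixed nondecreasing boundary with level $\alpha$ under that correlation is at least $c_t$ at decision point $t$. Note that $c_t>1.95$.

Our plan depends only on $\alpha$. It consists of stages that operate in parallel. A stage $(n,\eps,b)$ is \textit{open} at $t$ if $N_t(\eps)\le n$. The plan rejects as soon as $|Z_t|\ge b$ for some open stage. For $k\ge1$, let
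\[
\pi_k=\frac{1}{\log_2(k+1)}-\frac{1}{\log_2(k+2)} .
\]
These weights sum to one and have order $1/(k\ln^2(k+1))$. There are two stages for each $k$.
\begin{itemize}
\item The \textit{fine} stage is $(2^k,\eps_k,b_k)$, where
\[
\delta_k=\frac{\alpha\pi_k}{4e\,2^k},\qquad z_k=z(\delta_k),\qquad\eps_k=\frac1{z_k},\qquad b_k=z_k+\frac{1.23}{z_k}.
\]
\item The \textit{coarse} stage is $(n'_k,\,2k+1,\,b'_k)$, where $b'_k=b'_k(n'_k)$,
\[
b'_k(n)=k+\frac32+z\Big(\frac{\alpha\pi_k}{2e(2k+1)n}\Big),
\]
and $n'_k$ is the least positive integer $n$ with $n\ge2(b'_k(n)+k)+2$.
\end{itemize}
Since $z(\delta)=O(\sqrt{\ln(2/\delta)})$, the integer $n'_k$ exists and is $O(k/\alpha)$. So $b'_k=k+O(\sqrt{\ln(k/\alpha)})$.

Call the correlations $\rho_{st}$ \textit{$(A,H)$-regular}, for $A\ge1$ and $0<H\le1$, if there is a clock $\ell_1\le\ell_2\le\cdots$ such that, with $g=|\ell_s-\ell_t|$,
\[
A^{-1}\min(g,1)^{2H}\le1-\rho_{st}\le Ag^{2H}\qquad\text{and}\qquad\rho_{st}\le Ag^{-1/A}.
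\]
Every design with independent increments is $(3,\frac12)$-regular, whatever its information times: the clock is the logarithm of the information, and $\rho_{st}=e^{-g/2}$. Other regular examples are moving windows, with $\rho_{st}=(1-g)_+$, smooth processes such as $\rho_{st}=e^{-g^2}$, and standardized fractional Brownian motion, which models long memory. The plan is not told $A$, $H$, or the clock.

The next lemma shows that, for regular correlations, the number of runs is at most of the order of the oracle's effective number of tests. Its proof uses the classical scale of Pickands \cite{pickands69}. Let $N^\xi_t$ count the runs of the errors.

\begin{lem}\label{lem:count}
Suppose the correlations are $(A,H)$-regular. Put $c=c_t$ and $n^*=\alpha/(2\Q(c))\ge1$. There is a constant $C=C(A,H)$ such that:
\begin{enumerate}
\item[(a)] For any finite interval of decision points whose clock values span at most $L$, the expected least number of $\eps$-runs of $\xi$ that partition it is at most $C(1+L\eps^{-1/H})$.
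\item[(b)] For $0<\eps\le1/c$: $\ \E N^\xi_t(\eps)\le Cn^*(c\eps)^{-1/H}$.
\end{enumerate}
\end{lem}

\begin{proof}
The value of $C$ may change from line to line.

(a) It suffices to treat a clock interval of length $\eps^{1/H}$. Bisect it repeatedly, stopping at each piece on which $\xi$ has range at most $\eps$. Since $\|\xi_s-\xi_{s'}\|_2\le\sqrt{2A}\,|\ell_s-\ell_{s'}|^H$, Dudley's entropy bound and Gaussian concentration \cite{adler07} show that the range over a clock interval of length $g$ has $L^{2/H}$ norm at most $Cg^H$. By Markov's inequality, each of the $2^i$ pieces at depth $i$ is bisected with probability at most $C4^{-i}$. So the expected number of final pieces is at most $1+C\sum_{i\ge0}2^{-i}$.

(b) Divide the clock axis into cells of length $c^{-1/H}$. Let $m$ be the number of cells that contain some of $\ell_1,\ldots,\ell_t$. By (a), it suffices to show that $m\le Cn^*$. Using only the even cells or only the odd cells, choose $m'\ge m/2$ decision points from distinct cells. Two that are $i$ places apart in this list have clock gap at least $ic^{-1/H}$. Consider such a pair, with correlation $\rho$, and let $P$ be the probability that both errors exceed $c$.

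Suppose $\rho\le c^{-2}$. The derivative of $P$ in $\rho$ is the bivariate normal density $e^{-c^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. By \eqref{eq:mills} and $c>1.95$,
\[
P\le\Q(c)^2+\frac{e\,\phi(c)^2}{c^2\sqrt{1-c^{-4}}}\le6\,\Q(c)^2 .
\]
Suppose $\rho>c^{-2}$. Regularity forces $i\le(Ac^2)^Ac^{1/H}$. The sum of the two errors must exceed $2c$, so
\[
P\le\Q\Big(c\sqrt{2/(1+\rho)}\Big)\le\Q(c)e^{-c^2(1-\rho)/4}\le\Q(c)\big(e^{-i^{2H}/(4A)}+e^{-c^2/(4A)}\big).
\]
Summed over the possible values of $i$, this is at most $C\Q(c)$.

Let $Y$ count the chosen errors that exceed $c$, and let $S=\E Y=m'\Q(c)$. We have shown that $\E Y^2\le CS+6S^2$. Therefore
\[
\alpha\ge\prob{Y>0}\ge\frac{S^2}{\E Y^2}\ge\frac{S}{C+6S}.
\]
Since $\alpha\le0.05$, this gives $S\le2C\alpha$, as required.
\end{proof}

For power, we consider monotone means. These arise from a constant treatment effect with nonincreasing standard errors.

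\begin{thm}\label{thm:oracle}
The plan has Type I error probability at most $\alpha$ for every correlation. If $\mu$ is monotone, then also:
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ with the following property, for every correlation and all $c\ge1$. On the event $\max_{s\le t}|\xi_s|\le c$, the plan has rejected by $t$ if
\[
|Z_t|\ge c+C\sqrt{\ln(c/\alpha)} .
\]
\item[(b)] For $(A,H)$-regular correlations and $0<\beta<1$, there is a constant $C=C(A,H,\beta)$ with the following property. For each $t$, with probability at least $1-\beta$, the plan has rejected by $t$ if
\[
\max_{s\le t}|Z_s|\ge c_t+C\,\frac{\ln c_t}{c_t}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Apply Corollary \ref{cor:bonf} with $q=1/2$ to the fine stages. Apply it with $q=1/(2k+1)$ to the coarse stages, for which $\kappa\eps=k+\frac12+1/\ln(2k+1)\le k+\frac32$. Each stage has error probability at most $\alpha\pi_k/2$, and these sum to $\alpha$.

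(a) Let $k=\lceil c\rceil$, and choose $C$ so that the hypothesis implies $|Z_t|\ge b'_k$. Let $\tau\le t$ be the first decision point with $|Z_\tau|\ge b'_k$. For $s<\tau$ we have $|\mu_s|<b'_k+k$. By monotonicity, these decision points split into at most $2(b'_k+k)+1$ intervals on which $\mu$ has range at most one. Each is a $(2k+1)$-run. Adding one run for $\tau$ gives $N_\tau(2k+1)\le n'_k$. So coarse stage $k$ is open at $\tau$.

(b) Let $c$ and $n^*$ be as in Lemma \ref{lem:count}. For a constant $B\ge2$ to be chosen, let $k$ be least with $2^k\ge Bc^2n^*$. Below, $C$ does not depend on $B$. By \eqref{eq:mills}, $k\le C(c^2+\ln B)$, and so
\[
(Bc)^{-C}\,\Q(c)\le\frac{\pi_k\Q(c)}{8eBc^2}\le\frac{\delta_k}{2}\le\Q(c).
\]
Using \eqref{eq:mills} again,
\begin{equation}\label{eq:bk}
c\le z_k\le b_k\le c+C\,\frac{\ln(Bc)}{c},
\qquad\text{and hence}\qquad b_k\le Cc\ln B .
\end{equation}
Let $\tau$ be the first decision point with $|Z_\tau|\ge b_k$, and let $M=\max_{s\le t}|\xi_s|$. The median of $M$ is at most $c$, so Gaussian concentration gives $\E M\le c+1$.

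Suppose $\tau\le t$. Then $|\mu_s|\le b_k+M$ for $s<\tau$, so at most $4z_k(b_k+M)$ cuts divide these decision points into intervals on which $\mu$ has range at most $\eps_k/2$. Combine those cuts with the $(\eps_k/2)$-runs of $\xi$, and add one run for $\tau$:
\[
N_\tau(\eps_k)\le N^\xi_t(\eps_k/2)+4z_k(b_k+M)+1 .
\]
By Lemma \ref{lem:count}(b) and \eqref{eq:bk}, the right side has expectation at most
\[
Cn^*(\ln B)^{1/H}+Cc^2(\ln B)^2 .
\]
Choose $B=B(A,H,\beta)$ so that this is at most $\beta Bc^2n^*\le\beta2^k$. By Markov's inequality, the probability that $\tau\le t$ and fine stage $k$ is not open at $\tau$ is at most $\beta$. The claim follows from \eqref{eq:bk}.
\end{proof}

Part (a) says that the plan is steady whenever an oracle could be. If some flat boundary $c$ has level $\alpha$ for the whole unbounded test, then, with probability at least $1-\alpha$, the plan never needs a score above $c+C\sqrt{\ln(c/\alpha)}$. Part (b) says that, for regular correlations, the gap from the oracle tends to zero as the oracle's threshold grows, uniformly over clocks.

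For running averages, we can be more precise. Write $\ln_j$ for the $j$-fold iterated logarithm.

\begin{cor}\label{cor:lil}
Fix $\alpha$, and let $Z_t=(G_1+\cdots+G_t)/\sqrt t$ for independent standard normals $G_i$. The least threshold $\hat b_t$ among the stages open at $t$ satisfies
\[
\hat b_t^{\,2}\le2\ln_2t+3\ln_3t+4\ln_4t+O_P(1).
\]
\end{cor}

\begin{proof}
Fix $B\ge2$, and let $k$ be least with $2^k\ge B\ln t\,\ln_2t$. Then
\[
\ln(1/\delta_k)=\ln_2t+2\ln_3t+2\ln_4t+O(1).
\]
By \eqref{eq:mills}, $b_k^2=2\ln(1/\delta_k)-\ln\ln(1/\delta_k)+O(1)$, which has the stated form. Lemma \ref{lem:count}(a), with clock $\ln t$, gives $\E N_t(\eps_k)\le C\ln t\,\ln_2t$ for large $t$, with $C$ absolute. So this stage is open with probability at least $1-C/B$.
\end{proof}

By the Kolmogorov--Erd\H{o}s test \cite{erdos42}, these scores cross $\sqrt{2\ln_2t+3\ln_3t}$ infinitely often with probability one. So a plan that is valid for every correlation matches the first two terms of the best boundaries designed for independent increments.

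\section{Davies' Approximation is Nearly a $p$-Value}\label{sec:davies}

For a test with $d$ decision points, let $M=\max_{t\le d}|Z_t|$ and $V=\sum_{t=2}^d|Z_t-Z_{t-1}|$. The two-sided form of Davies' approximate significance level \cite{davies87} is
\[
\hat p=2\Q(M)+V\phi(M).
\]
Since $V$ is a seminorm of the scores, Lemma \ref{lem:block} applies directly.

\begin{thm}\label{thm:davies}
If $\mu=0$, then $\prob{\hat p\le\alpha}\le24\alpha$ for every $d$, every covariance, and every $\alpha>0$.
\end{thm}

\begin{proof}
We first show that for $b\ge2$ and $v>0$,
\begin{equation}\label{eq:rice}
\prob{M\ge b,\ V\le v}\le4\Big(2\Q(b)+\phi(b)\,\E\big[V\ind{V\le v}\big]\Big).
\end{equation}
Condition on $V\le v$, which corresponds to a set in $\mathcal K$, and let $\bar v=\E[V\mid V\le v]$. Going from left to right, form maximal intervals within which the conditional means of the absolute increments sum to at most $2/b$. There are at most $1+b\bar v/2$ of them, and each satisfies the hypothesis of Lemma \ref{lem:block} with $\eta=1/b$.

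Let $y=b-1.1/b$, so that $y\ge1.45$ and $b\le y+0.55$. By \eqref{eq:mills}, $\psi(y)-y\le\phi(y)/(1+y^2)\le0.1/b$, so $\psi(y)+\eta\le b$. Also $\phi/\Q\le b+1/b$ on $[y,b]$, so $\Q(y)\le e^{1.375}\Q(b)\le4\Q(b)$. Summing Lemma \ref{lem:block}(b) over the intervals,
\[
\prob{M\ge b\mid V\le v}\le8\Q(b)(1+b\bar v/2).
\]
Since $b\Q(b)\le\phi(b)$, this proves \eqref{eq:rice}.

We may assume $\alpha<1/24$. Define $b_0>2$ by $2\Q(b_0)=\alpha$, and let $b_j=\sqrt{b_0^2+2j\ln2}$. Then $\phi(b_j)=2^{-j}\phi(b_0)$ and $2\Q(b_j)\le2^{-j}\alpha$. If $\hat p\le\alpha$, then $b_j\le M<b_{j+1}$ for some $j\ge0$, and $V\phi(b_j)\le2V\phi(M)\le2\alpha$. By \eqref{eq:rice},
\[
\prob{\hat p\le\alpha}\le4\sum_{j\ge0}2^{-j}\alpha+4\,\E\sum_{j\ge0}V\phi(b_j)\ind{V\phi(b_j)\le2\alpha}.
\]
The nonzero terms of the last sum form a geometric series with ratio $1/2$ and first term at most $2\alpha$. So the total is at most $8\alpha+16\alpha$.
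\end{proof}

\section{Without Joint Normality, Steady is Impossible}\label{sec:imp}

The bounds of \cite{bs24} need only that each $p$-value is valid on its own. We have assumed more, and we now show that some such assumption is necessary.

Call a test \textit{steady} if there is a $b$ such that the test eventually rejects on every sequence
\[
x,\ldots,x,y,y,y,\ldots\qquad\text{with }|y|>b,
\]
for any finite number of initial copies of $x$, including none. This is a weak demand, since it places no limit on the delay. The tests of Corollary \ref{cor:spend}(a) are steady, because such a sequence has at most two runs. So is the test that uses a constant $p$-value requirement and stops once $\lceil ut\rceil$ of the first $t$ results are significant, for $0<u<1$. Theorem 3 of \cite{bs24} shows that one error bound for that test diverges. In fact, the worst-case error probability of every steady test is one.

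\begin{thm}\label{thm:imp}
For every steady test and every $\eta>0$, there is a sequence of scores, each standard normal, on which the test rejects with probability at least $1-\eta$.
\end{thm}

\begin{proof}
Increase $b$ so that $2\Q(b)=1/m$ for an integer $m\ge2$. Let $U$ and $W$ be independent standard normals, conditioned on $|U|\le b$ and $|W|>b$. Choose $0=t_0<t_1<\cdots<t_m$ in turn so that, on $t_{i-1}$ copies of $U$ followed by copies of $W$, the test rejects by $t_i$ with probability at least $1-\eta$. This is possible because the test is steady.

Let $J$ be independent and uniform on $\{1,\ldots,m\}$. For $t\le t_m$, set $Z_t=W$ if $t_{J-1}<t\le t_J$, and $Z_t=U$ otherwise. Each of these scores equals $W$ with probability $1/m$, so it is standard normal. Use any standard normals after $t_m$. Given $J=i$, the first $t_i$ scores are those used to choose $t_i$. So the test rejects with probability at least $1-\eta$.
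\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that, for jointly normal scores, slow variation can be observed instead of assumed. Spending $\alpha$ over observed runs controls Type I error for every covariance. For regular correlations, it nearly recovers the boundary that knowledge of the covariance would allow.

The index need not be time. Suppose the scores are the leaves of a fixed hierarchy, such as nested user segments or a quadtree over an image. In depth-first order, every node is an interval. So the number of runs is at most the size of any partition into nodes on which the observed scores vary by at most $\eps$, and Corollary \ref{cor:spend}(b) gives simultaneous confidence intervals in terms of that size.

The constants are conservative. When the correlation is known, or there are few decision points, standard boundaries are tighter. It would be useful to find the best constants to replace $11$ and $24$, and in particular to learn whether Davies' $\hat p$ needs any correction at small $\alpha$. Also, for nonzero means, Corollary \ref{cor:bonf} uses $\sqrt{2\ln(2/\delta)}$, and we do not know whether $z(\delta)$ suffices. Finally, Theorem \ref{thm:imp} leaves room between joint normality and arbitrary dependence. A natural next case is scores that are unknown linear combinations of independent bounded observations, for which Lemma \ref{lem:known} is not available.

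\end{document}
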